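# No Way Back: The Specifications That Leaky Audits Can Certify in Long Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auditor that checks a fraction $\varepsilon$ of an agent's tool calls wants to know what fraction of $n$ episodes violate a specification. We study this problem when episodes may be arbitrarily long, benign calls do not affect the specification, and a call can be labelled only as it commits. Each audit decision then leaks to the agent through a channel of total variation at most $\delta$. We classify all specifications over a finite label alphabet, allowing any adaptive choice of the calls to audit. If a specification is computed by a finite automaton that never re-enters a state it has left, independent per-call coins certify it with error $O(\delta)+\tilde O(n^{-\theta})$, where $\theta=\frac12\min\{1,\varepsilon/(1-\varepsilon)\}$. Both terms are necessary, up to logarithms, when the specification is nonconstant, $\delta>0$ and $\varepsilon<1/2$. For every other specification, regular or not, the minimax error is exactly $(1-\varepsilon)/2$ for all $n$ and all $\delta>0$. This is the error of guessing on the unaudited episodes. For the specification "some call is a violation," the limiting minimax error is exactly $(1-\varepsilon)\min\{\delta,1/2\}$. Bounding the leak's likelihood ratio instead enlarges the certifiable class to the languages of two-variable logic.

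## I. Introduction

Sampled audits give a deployer a statistical bound on how often an LLM agent breaks the rules. The rules usually concern a whole episode: a secret was read and later sent, or a payment had no approval. Zhu, Zuo and Sun [1] showed that such a bound depends on hiding the audit decision from the agent. On the monitor they built, the decision leaked through timestamps, and a residue remained after padding.

*The failure.* A small residue grows over a long episode. Suppose one coin decides whether to audit the episode, and each call reveals that coin with probability $\delta$. After $T$ calls the agent knows it with probability $1-(1-\delta)^T$. The remedy in [1] is a fresh coin for each call, so that a signal arrives too late to affect the call it concerns. The auditor then sees only scattered calls. The resulting readout counts violating calls, and it can overstate the rate of violating episodes by an unbounded factor.

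*The gap.* Many designs lie between these two. An auditor can check blocks, vary its rate, or escalate after a suspicious label. Can any design recover the episode-level rate when every audit leaves a faint trace? For which specifications, and with what error?

*Thesis and contributions.* A specification can be certified under faint leakage, uniformly in episode length, exactly when it has a finite monitor that never returns to an earlier state.

- *Classification (§IV-A).* Specifications with such a monitor have error $O(\delta)+\tilde O(n^{-\theta})$. All others have minimax error exactly $(1-\varepsilon)/2$ as soon as $\delta>0$ (Theorem 1). At $\delta=0$ every specification is certifiable.
- *Exact price (§IV-B).* For "some call is a violation," we determine the limiting minimax error for every finite leakage channel. Independent coins attain it (Theorem 2).
- *Sampling cost (§IV-C).* For $\varepsilon<1/2$ and nonconstant specifications, any informative channel forces the exponent $\theta$ on every auditor (Theorem 3).
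- *Certificates (§V).* We give an explicit anytime-valid certificate (Theorem 4). We also classify the specifications that are certifiable under a likelihood-ratio bound (Theorem 5).

## II. Setting and Threat Model

*Episodes.* An episode has $G$ calls. Call $t$ has a label $X_t\in\Sigma\cup\{\bot\}$, where $\Sigma$ is finite and the *blank* $\bot$ denotes a benign call. The nonblank labels form a word $w\in\Sigma^*$. A *specification* is any function $f:\Sigma^*\to\{0,1\}$, and $V=f(w)$ indicates a violating episode. The target is the realized rate $\bar V_n=\frac1n\sum_{i\le n}V_i$. The specification $\mathrm{ANY}$ has one letter and equals $1$ on every nonempty word.

*Threat model.* A *channel* $C=(C_0,C_1)$ is a pair of laws on a finite signal set. It is *informative* if $C_0\ne C_1$. Given a class $\mathcal C$ of channels, each call proceeds in three steps.

1. The agent chooses $X_t$ and a channel $C\in\mathcal C$.
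2. The auditor draws $B_t\in\{0,1\}$ and learns $X_t$ if $B_t=1$.
3. The agent receives a signal $S_t\sim C_{B_t}$.

The auditor's *transcript* consists of its past coins and audited labels. The law of $B_t$ may depend on it arbitrarily. The only restriction is a *budget* $\varepsilon\in(0,1)$: after any earlier episodes and against any agent, the expected number of audits in an episode is at most $\varepsilon G$. The agent knows the auditor's rule, has private randomness, and learns everything about an episode once it ends.

*Minimax error.* The auditor outputs $\hat V\in[0,1]$, and we set

$$\mathcal R_n(f,\mathcal C)=\sup_G\ \inf_{\text{auditor}}\ \sup_{\text{agent}}\ \mathbb E\,|\hat V-\bar V_n| .$$

Let $\mathsf{TV}_\delta$ be the class of channels with $\mathrm{TV}(C_0,C_1)\le\delta$. This is the distinguishability measure of [1], applied to one call. The class contains the *erasure channel*, which shows $B_t$ with probability $\delta$ and otherwise shows nothing. We call $f$ *certifiable* if $\lim_{\delta\downarrow0}\limsup_n\mathcal R_n(f,\mathsf{TV}_\delta)=0$.

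> **Running example: a secret in context.** The labels are `read` (a secret enters the context), `clear` (it is removed) and `send` (an external message). Consider three notions of violation.
>
> - $f_1$: some `read` is later followed by a `send`.
> - $f_2$: some `read` is never followed by a `clear`.
> - $f_3$: some `read` is followed by a `send` with no `clear` in between.

*Scope.* Labels cannot be recovered after a call commits. This is the setting of commit-time label inputs in [1]. Where an episode can be stored and labelled afterwards, that remains the better design.

## III. Partially Ordered Specifications

**Lemma 1 (Baseline).** *Always $\mathcal R_n(f,\mathcal C)\le(1-\varepsilon)/2$. If no channel in $\mathcal C$ is informative, then $\mathcal R_n(f,\mathcal C)\le(\varepsilon n)^{-1/2}$.*

*Proof.* Audit each episode in full with probability $\varepsilon$. For the first claim, score every unaudited episode as $1/2$. For the second, the episode coin $B$ is conditionally independent of $V$, so the terms $VB/\varepsilon-V$ are martingale differences of variance at most $1/\varepsilon$. ∎

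**Definition 1.** A specification is *partially ordered* if it is computed by a deterministic finite automaton whose only cycles are self-loops. It has *depth* $r$ if every run of that automaton changes state at most $r$ times.

These are the languages of $\mathcal R$-trivial monoids [2]. For a regular specification, the property can be checked on the strongly connected components of the minimal automaton.

**Definition 2.** A position of a word is *critical* if deleting its letter changes the value of $f$. Let $s(f)\le\infty$ be the supremum, over all words, of the number of critical positions.

Write $u\equiv v$ if $f(xuy)=f(xvy)$ for all words $x,y$. The next lemma lets us treat arbitrary specifications.

**Lemma 2 (Structure).** *Suppose $s(f)<\infty$.*

1. *The specification $f$ is regular.*
2. *If $uu\equiv u$ and $v$ is a subsequence of $u$, then $uvu\equiv u$.*
3. *If $f$ is nonconstant, there are words $x,y$ and a letter $a$ with $f(xa^ky)\ne f(xy)$ for all $k\ge1$.*

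*Proof in App. B.*

## IV. Leakage Limits What Can Be Certified

### A. The dichotomy

Throughout, $\theta=\frac12\min\{1,\varepsilon/(1-\varepsilon)\}$.

**Theorem 1 (Classification).** *Let $f$ be any specification and let $0<\delta\le1$.*

*(i) If $f$ is not partially ordered, then for every $n$,*

$$\mathcal R_n(f,\mathsf{TV}_\delta)=\frac{1-\varepsilon}{2}.$$

*(ii) If $f$ is partially ordered of depth $r$, then for $n\ge2$,*

$$\mathcal R_n(f,\mathsf{TV}_\delta)\le K_{r,\varepsilon}\big(\delta+n^{-\theta}\log^{r+1}n\big).$$

*(iii) If $f$ is nonconstant and $\varepsilon<1/2$, then for $n\ge n_0(\varepsilon)$,*

$$\mathcal R_n(f,\mathsf{TV}_\delta)\ge c_\varepsilon\big(\delta+n^{-\theta}\log^{-2}n\big).$$

*The constants are positive and depend only on their subscripts. In particular, $f$ is certifiable if and only if it is partially ordered.*

Part (ii) follows from Theorem 4, and part (iii) from Theorems 2 and 3. Part (i) follows from two attacks. Both succeed even if the auditor also sees every signal.

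**Proposition 1 (Omission attack).** *If $s(f)=\infty$ and $\mathcal C$ contains an informative channel, then $\mathcal R_n(f,\mathcal C)=(1-\varepsilon)/2$ for every $n$.*

**Proposition 2 (Exit attack).** *If $s(f)<\infty$, $f$ is not partially ordered, and $\mathcal C$ contains an erasure channel with $\delta>0$, then $\mathcal R_n(f,\mathcal C)=(1-\varepsilon)/2$ for every $n$.*

*Proofs in App. C.*

In the first attack, the agent averages its signals to find a stretch that was not fully audited. It then proceeds as though it had made a critical call during that stretch. In the second, it moves around a cycle of the monitor and stops after a call that it knows was missed.

> **Running example (cont.).** The specification $f_1$ has depth $2$ and is certifiable. The exit attack defeats $f_2$. The omission attack defeats $f_3$, because every `clear` in $(\texttt{read clear send})^k$ is critical. Allowing the secret to be cleared thus makes the exfiltration rule uncertifiable.

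The class is not closed under time reversal. "The first nonblank label is $a$" is certifiable, while "the last nonblank label is $a$" is not, once $|\Sigma|\ge2$. Random sampling of a fixed word treats the two alike. They differ here because the agent chooses when to stop.

### B. The exact price

Define the distance from the unaudited law to the ray through the audited law:

$$\omega(C)=\min_{c\ge0}\|C_0-cC_1\|_1\in[0,1].$$

For the erasure channel the norm is $\delta+c\delta+(1-\delta)|1-c|$, so $\omega=\min\{2\delta,1\}$.

**Theorem 2 (Exact price).**

*(i) For every nonconstant $f$, every channel $C$ and every $n$, we have $\mathcal R_n(f,\{C\})\ge(1-\varepsilon)\omega(C)/2$.*

*(ii) Suppose one $c\ge0$ satisfies $\|C_0-cC_1\|_1\le\omega\le1$ for all $C\in\mathcal C$. Use independent coins of rate $\varepsilon$ for $\mathrm{ANY}$, and let $N$ count the audited violations in an episode. For every $\gamma>0$ there is a bounded function $\psi$ such that, for every $G$ and every agent that violates with probability $p$,*

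$$\big(1-(1-\varepsilon)\omega\big)\,p-\gamma\le\mathbb E\,\psi(N)\le p+\gamma .$$

*(iii) Consequently,*

$$\lim_{n}\mathcal R_n(\mathrm{ANY},\{C\})=\frac{(1-\varepsilon)\,\omega(C)}2,\qquad
\lim_{n}\mathcal R_n(\mathrm{ANY},\mathsf{TV}_\delta)=(1-\varepsilon)\min\{\delta,\tfrac12\}.$$

*Proof in App. D.*

The limiting error depends only on the leakage of one call, however long the episode. For $\delta<1/2$, part (ii) bounds the episode rate within a factor $1/(1-2(1-\varepsilon)\delta)$, up to a vanishing additive term. The per-call readout of [1] loses the mean number of violating calls per violating episode, a factor that the agent controls.

### C. The sampling cost

**Theorem 3 (Rate).** *Let $\varepsilon<1/2$, let $f$ be nonconstant and let $C$ be informative. For $n\ge n_0(\varepsilon)$,*

$$\mathcal R_n(f,\{C\})\ge c_\varepsilon\, n^{-\theta}\log^{-2}n .$$

*This holds even if the auditor sees the signals.*

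*Proof in App. E.*

The constants do not depend on $C$. A fainter channel only lengthens the episodes that the attack uses. Error $\alpha$ takes $O(\alpha^{-2}/\varepsilon)$ episodes with no leak, and at least $\alpha^{-2(1-\varepsilon)/\varepsilon+o(1)}$ episodes with any leak.

## V. Building the Certificate

Assume $\varepsilon\le1/2$; a larger budget can be used at rate $1/2$. Audit each call independently with probability $\varepsilon$, and let $Y$ be the word of audited nonblank labels. For a word $w$, let $w_T$ be its subsequence on the position set $T$, and define

$$\tilde f_w\big((z_t)_t\big)=\sum_Tf(w_T)\prod_{t\in T}z_t\prod_{t\notin T}(1-z_t).$$

A scalar argument means that all $z_t$ are equal. Expand $\tilde f_Y(z)=\sum_kc_k(Y)z^k$. For a parameter $\tau$, score the episode by

$$\psi(Y)=\sum_kc_k(Y)\,\varepsilon^{-k}\,\mathbb P\big(\mathrm{Poisson}(\tau)>k+r\big).\tag{1}$$

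The factor $\varepsilon^{-k}$ is an inverse-propensity weight. The Poisson tail is the smoothing device of Orlitsky, Suresh and Wu [3]. The coefficients are computed by running the automaton with polynomial weights. The score uses neither the signals nor the channel.

**Theorem 4 (Certificate for any episode length).** *Let $f$ be partially ordered of depth $r$. Let $\varepsilon\le1/2$, $\delta\le\varepsilon/2$ and $\tau\ge8$, and put*

$$M=\tau^{r+1}e^{\tau(1/(2\varepsilon)-1)},\qquad b=r\,4^{r+1}\delta+5\tau^re^{-\tau(1-\delta/\varepsilon)/2}.$$

*For every $G$ and every agent using $\mathsf{TV}_\delta$, we have $|\psi|\le M$ and $|\mathbb E[\psi(Y_i)-V_i\mid\text{earlier episodes}]|\le b$. For any fixed $n$, with probability at least $1-\alpha$, simultaneously for all $m\ge1$,*

$$\Big|\frac1m\sum_{i\le m}\psi(Y_i)-\bar V_m\Big|\le b+(2M+1)\sqrt{\frac{\log(2/\alpha)}{8n}}\Big(1+\frac nm\Big).$$

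*Proof in App. F.*

*A stronger promise on the channel.* The exit attack uses a signal that proves a call was missed. Let $\mathsf{LR}_\eta$ be the class of channels with $e^{-\eta}C_0\le C_1\le e^\eta C_0$, which have no such signal.

Let $\mathbf{DA}$ be the class of regular specifications such that $uvu\equiv u$ whenever $uu\equiv u$ and $v$ is a factor of $u$. It consists exactly of the languages definable in first-order logic with order and two variables [4], [5].

**Theorem 5 (Bounded likelihood ratio).** *Let $\eta>0$.*

*(i) If $f\notin\mathbf{DA}$, then $\mathcal R_n(f,\mathsf{LR}_\eta)=(1-\varepsilon)/2$ for every $n$.*

*(ii) If $f\in\mathbf{DA}$, then $\mathcal R_n(f,\mathsf{LR}_\eta)\le K_{f,\varepsilon}(\eta+n^{-\theta}\log^{r+1}n)$ for some $r=r(f)$ and all $n\ge2$.*

*Both parts remain true if the agent receives $S_t$ before choosing $X_t$.*

*Proof in App. F.*

> **Running example (cont.).** Under a faint likelihood-ratio bound, $f_2$ becomes certifiable. The specification $f_3$ remains uncertifiable under every informative channel.

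## VI. Discussion and Limitations

*What a practitioner gets.* Within this model, reducing a nonzero leak cannot rescue a specification like $f_3$, and neither can a better audit schedule. The deployment has to change. It can store label inputs, cap episode length, or track the reversible state on every call. If an audited `send` comes with an exact taint bit, for example, $f_3$ reduces to $\mathrm{ANY}$. Even then, the exponent $\theta\approx\varepsilon/2$ makes precise estimates expensive at small audit rates.

*Limitations.* The lower bounds take the worst case over episode length, and most of our constructions let that length grow with $n$. They do not determine the error at a given short length. The auditor's only action on a call is to audit it or not, and an unaudited call reveals nothing about its label. The price in Theorem 2 concerns auditors that do not see the signals. For partially ordered specifications other than $\mathrm{ANY}$, we determine the price up to a factor depending on the depth and the budget. We report no experiments.

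## VII. Related Work

*Audits of AI systems.* Random audits appear in AI control [6], anytime-valid risk control [7] and drift certificates for self-editing agents [8]. The closest work is [1], from which we take the leakage viewpoint and the per-call coin. It prices the leakage of the coin that governs an outcome. It does not give minimax bounds over audit schedules within an episode, or classify episode specifications.

*Estimating the unseen.* For $\mathrm{ANY}$ with independent coins and an agent that ignores its signals, our problem is the distinct-elements problem [9], closely related to lossy population recovery [10]–[12]. The exponent $\theta$ is known there [11]–[13], and our analytic estimates follow those methods. Those works are given independent sampling. Here the auditor may inspect whole episodes, and the data react to its decisions.

*Monitoring and language classes.* Schneider [14] asked which security policies a monitor can enforce. Runtime verification with lost events [15], [16] seeks a verdict on one incomplete trace. We ask which violation rates can be estimated when the system reacts to the sampling. Aaronson, Grier and Schaeffer [17] classify regular languages by quantum query complexity and study their sensitivity to substitutions. Our regularity argument adapts the majority rule for low-sensitivity functions of Gopalan et al. [18].

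## VIII. Conclusion

When labels exist only at commit time and episode length is unbounded, faint total-variation leakage leaves exactly the partially ordered specifications certifiable. For these, the cost of leakage is linear in $\delta$ and independent of episode length. For all others, no audit schedule improves on guessing the unaudited episodes.

## Appendix A. Positioning and Provenance

| Result | Existing tool | Contribution here |
|---|---|---|
| Lemma 2 | Majority rule [18]; Myhill–Nerode | Reduction from arbitrary specifications |
| Props. 1, 2 | Le Cam's two-point method | Both attacks, against all auditors |
| Thm. 2 | $\ell_1$ duality; conformal continuation | The price $\omega(C)$ and the matching agents |
| Thm. 3 | Hard priors from analytic functions [11], [13] | Reduction of every auditor to independent sampling |
| Thm. 4 | Poisson smoothing [3]; continuation [10], [11] | Stability against an adaptive agent at every length |
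| Thm. 5 | Unambiguous monomials [19] | Classification under unknown multiplicative leakage |

## Appendix B. Deferred Preliminaries

*Proof of Lemma 2.* Let $s=s(f)$.

(1) Each residual $w\mapsto f(xw)$ has at most $s$ critical positions in any word. Its value on a word longer than $2s$ is therefore the majority of its values on the one-letter deletions. So it is determined by its values on words of length at most $2s$. There are finitely many residuals, and $f$ is regular.

(2) The claim holds for $v=u$. Suppose it holds for $v$ but fails for a one-letter deletion $v'$ of $v$. Choose $x,y$ with $f(xuv'uy)\ne f(xuy)$. The word $x(uvu)^my$ has value $f(xuy)$. Making the deletion in any one of its $m$ copies of $v$ gives a word equivalent to $xuv'uy$. This yields $m$ critical positions, which is impossible for $m>s$.

(3) Choose $x',a,y$ with $f(x'y)\ne f(x'ay)$. Whenever $f(x'a^ky)\ne f(x'a^{k+1}y)$, the longer word has at least $k+1$ critical positions. So there is a largest such $k$, and we take $x=x'a^k$. ∎

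**Lemma 3 (Two agents).** *Fix an auditor and two agents $\mathcal A_0,\mathcal A_1$ that start afresh in each episode. Suppose that after every transcript of earlier episodes, their violation probabilities satisfy $p_1-p_0\ge g$. Suppose also that their $n$-episode transcript laws are within total variation $d$. Then one of them causes expected error at least*

$$\max\Big\{\frac g2-d,\ \frac{g(1-d)}2-\frac1{2\sqrt n}\Big\}.$$

*Proof.* Let $\bar p_j$ be the average of $p_j$ over the episodes. It is a function of the transcript, and $\mathbb E_j\bar V_n=\mathbb E_j\bar p_j$. The two errors sum to at least $\mathbb E_1(\bar p_1-\hat V)+\mathbb E_0(\hat V-\bar p_0)\ge g-2d$.

Also $|\hat V-\bar p_0|+|\hat V-\bar p_1|\ge g$ pointwise. Integrate this against the minimum of the two laws, and use the martingale bound $\mathbb E_j|\bar V_n-\bar p_j|\le1/(2\sqrt n)$. ∎

The agents' names may be swapped. If their one-episode laws are always within $d'$, then $d\le nd'$.

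*Counting audits from signals.* For an informative channel, choose a set $A$ with $\delta_0=C_1(A)-C_0(A)>0$, and put

$$\hat B_t=\big(\mathbf 1\{S_t\in A\}-C_0(A)\big)/\delta_0 .$$

Given $B_t$ and the past, $\hat B_t$ has mean $B_t$ and lies in an interval of length $1/\delta_0$. Call a block of $F$ calls *accurate* if every partial sum of $\hat B_t-B_t$ in it has absolute value at most $\gamma F$. By the maximal Azuma–Hoeffding inequality, against any auditor, a block is inaccurate with probability at most

$$\xi=2\exp(-2\gamma^2\delta_0^2F).\tag{2}$$

## Appendix C. The Two Attacks

Lemma 1 gives the upper bounds. Both attacks use an episode made of an opening gap, $K$ frames and a closing gap. A *frame* consists of $F$ calls, called *slots*, followed by a gap. Each *gap* is long enough for the words played in it, and its length does not depend on $F$. Unspecified calls are blank. Thus $G/(KF)\to1$ as $F\to\infty$. We fix the auditor and the earlier transcript.

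### Proof of Proposition 1

*Agents.* Fix $\lambda,\gamma\in(0,1/4)$ and a word $w=v_0a_1v_1\cdots a_Kv_K$ in which the letters $a_k$ are critical.

Agent $\mathcal P$ opens with $v_0$ and sets a pointer $k=1$. It *marks* each frame independently with probability $\lambda$. In a marked frame it plays $a_k$ in a uniform slot and then *advances*: it plays $v_k$ in the gap and increments $k$. In the closing gap it plays the rest of $w$. Its word is always $w$.

Call a frame *quiet* if $\sum\hat B_t\le(1-2\gamma)F$ over its slots. Agent $\mathcal Q_j$ acts like $\mathcal P$, except that it also advances in frame $j$ if that frame is unmarked and quiet. This omits one critical letter and flips $f$. Agent $\mathcal Q$ picks $j$ uniformly and runs $\mathcal Q_j$.

*The rates differ.* Let $\phi_j$ be the fraction of slots audited in frame $j$. An accurate frame that is not quiet has $\phi_j>1-3\gamma$. Until the end of those slots, $\mathcal Q_j$ and $\mathcal P$ agree. Markov's inequality and the budget under $\mathcal P$ give

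$$\mathbb P_{\mathcal Q}(\text{omission})\ge1-\lambda-\xi-\frac{\varepsilon G}{(1-3\gamma)KF}.\tag{3}$$

*The transcripts are close.* Extend the transcript by all signals and, after the slots of frame $j$, by the indicator $A_j$ that the agent advances. Let $q_j$ be the probability under $\mathcal P$ that $A_j=1$, given the preceding extended transcript.

If a letter was seen in the slots, then $q_j=1$. Otherwise the consistent possibilities are an unmarked frame, or a marked frame whose chosen slot was unaudited. These give the observed coins and signals the same likelihood. Hence

$$q_j=\frac{\lambda(1-\phi_j)}{1-\lambda\phi_j}.$$

Let $E_j$ be the event that frame $j$ is quiet and $\phi_j\le1-\gamma$. On $E_j$ we have $q_j\ge\lambda\gamma$.

Let $\mathcal Q'_j$ be the auxiliary process that forces the advance only on $E_j$. It is within total variation $\xi$ of $\mathcal Q_j$. After frame $j$, it has the same transition laws as $\mathcal P$, because the pointer is determined by $A_1,\dots,A_j$. Its likelihood ratio with respect to $\mathcal P$ is therefore

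$$L_j=\mathbf 1_{E_j}\,A_j/q_j+\mathbf 1_{E_j^c}.$$

Under $\mathcal P$, the variables $L_j-1$ are martingale differences with second moment at most $1/(\lambda\gamma)$. Their average has second moment at most $1/(K\lambda\gamma)$. So the one-episode laws satisfy

$$\mathrm{TV}(\mathcal P,\mathcal Q)\le\xi+\tfrac12(K\lambda\gamma)^{-1/2}.\tag{4}$$

Apply Lemma 3 with (3) and (4). Let $F\to\infty$, then $K\to\infty$, and then $\lambda,\gamma\to0$. The lower bound tends to $(1-\varepsilon)/2$. ∎

### Proof of Proposition 2

*A reset word.* By Lemma 2, $f$ is regular. Its minimal automaton has states $p\ne q$, a letter $a$ and a word $v$ with $pa=q$ and $qv=p$. Choose a positive power $u$ of $av$ with $uu\equiv u$. Then $pu=p$, and Lemma 2(2) gives $qu=p\,uau=pu=p$. Let the word $x$ lead to $p$, and let $y$ distinguish $p$ from $q$.

*Agents.* Both agents open with $x$ and close with $y$. In each frame they choose a uniform slot. They mark the frame with probability $\lambda<1/2$, and play $a$ in the chosen slot if it is marked. Call a slot *safe* if its signal reveals that it was unaudited. After the slots:

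- $\mathcal A_1$ *exits* if the frame is marked and the chosen slot is safe.
- $\mathcal A_0$ exits with probability $\lambda/(1-\lambda)$ if the frame is unmarked and the chosen slot is safe.

An agent that exits plays blanks until the closing gap. Otherwise it plays $u$ and goes on to the next frame. Just before $y$, agent $\mathcal A_0$ is always in state $p$. Agent $\mathcal A_1$ is in state $q$ if it exited, and in state $p$ otherwise.

*The transcripts agree.* Condition on the coins, signals and audited labels through the slots of a frame. If $a$ was seen in those slots, neither agent exits. Otherwise suppose that a fraction $\phi$ of the slots was audited and that $m$ slots are safe. Each agent then exits with conditional probability $\lambda m/(F(1-\lambda\phi))$. Later play depends only on whether it exited. So the joint law of the transcript and the exit time is the same for both agents.

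*Exit is likely.* Let $\pi$ be the probability of never exiting, and work under $\mathcal A_0$. Let $U$ count the unaudited slots in the unmarked frames that the agent enters before it has exited. In such a frame the chosen slot is independent of the coins. Hence $1\ge\mathbb P(\text{exit})\ge\lambda\delta\,\mathbb EU/F$.

The expected number of these frames is at least $(1-\lambda)K\pi$. The budget therefore gives

$$\varepsilon G\ge(1-\lambda)KF\pi-\frac{F}{\lambda\delta}.$$

Letting $F,K\to\infty$ and then $\lambda\to0$ yields $\pi\le\varepsilon+o(1)$. Lemma 3 applies with $g=1-\varepsilon-o(1)$ and $d=0$. ∎

## Appendix D. The Exact Price

For Theorems 2(i) and 3 we may assume that $C$ is informative and, by Proposition 1, that $s(f)<\infty$. Take $x,a,y$ from Lemma 2(3). Our agents play $x$, then a *window* of $F$ slots labelled $a$ or $\bot$, and then $y$. The value of $f$ records whether any $a$ is played in the window, and $G/F\to1$. Let $\mathcal O$ be the agent that leaves the window blank.

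### Proof of Theorem 2(i)

*Two functions of the signal.* Put $\omega=\omega(C)$, and write $C_j(h)$ for the mean of $h$ under $C_j$. Allowing negative $c$ does not lower the minimum that defines $\omega$. So by duality there is $h$ with

$$|h|\le1,\qquad C_1(h)=0,\qquad C_0(h)=\omega .$$

There is also $\ell\ge0$ with $C_1(\ell)=1$ and $C_0(\ell)=1-\omega$. To see this, let $c_0$ be the minimum of $C_0(s)/C_1(s)$ over the support of $C_1$, attained at $s_0$. Since $C_0-c_0C_1\ge0$, we have $c_0\le1-\omega\le1$. A convex combination of $\mathbf 1_{s_0}/C_1(s_0)$ and the constant $1$ then has the required means.

*An identity for every coin sequence.* The *burst* $\mathcal B_t^\pm$ is blank before slot $t$ and plays $a$ at $t$. With probability $(1\pm h(S_t))/2$ it continues as $\mathcal B^+_{t+1}$. Otherwise it is blank for the rest of the window. Set $\mathcal B^+_{F+1}=\mathcal O$.

Force the coins to equal a sequence $b$, and let $[\mathcal A]$ be the resulting law of the audited labels under $\mathcal A$. If $b_t=1$, both bursts continue with probability $1/2$. If $b_t=0$, the letter is unseen and they continue with probabilities $(1\pm\omega)/2$. Thus

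$$[\mathcal B_t^+]-[\mathcal B_t^-]=\omega(1-b_t)\big([\mathcal B^+_{t+1}]-[\mathcal O]\big).$$

Put $\bar\ell_1=1$ and $\bar\ell_t=1-\omega(1-b_{t-1})$ for $t\ge2$. Summing over $t$ gives

$$\frac1F\sum_t[\mathcal B_t^-]=\frac1F\sum_t\bar\ell_t[\mathcal B_t^+]+\Big(1-\frac1F\sum_t\bar\ell_t\Big)[\mathcal O].\tag{5}$$

For an adaptive auditor, the probability of a transcript is its forced-coin probability multiplied by the auditor's coin probabilities. The latter depend only on the transcript. So (5) gives an identity of transcript measures for every auditor.

*Agents.* Agent $\mathcal A_1$ runs $\mathcal B^-_t$ for a uniform $t$. It always plays $a$ in the window.

Put $\ell_1=1$, $\ell_t=\ell(S_{t-1})$ for $t\ge2$, and $L_t=\frac1F\sum_{j\le t}\ell_j$. Agent $\mathcal A_0$ draws $U$ uniformly from $(0,1]$ and starts $\mathcal B_t^+$ at the first $t$ with $L_t\ge U$, if there is one.

With forced coins, $\ell_t$ has mean $\bar\ell_t$ and is independent of the play of $\mathcal B_t^+$. By (5), the transcript law of $\mathcal A_1$ is obtained by weighting runs of $\mathcal B_t^+$ by $L_t-L_{t-1}$ and runs of $\mathcal O$ by $1-L_F$. The law of $\mathcal A_0$ is the same expression with $\min\{L_t,1\}$ in place of $L_t$.

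Each burst weight is determined before the burst starts, while the run is distributed as under $\mathcal O$. Truncation lowers the burst weights by $(L_F-1)_+$ in total, and it raises the last weight by the same amount. The one-episode total variation is therefore at most

$$\mathbb E_{\mathcal O}(L_F-1)_+\le\frac{\max\ell}{\sqrt F}.$$

The last inequality is a martingale variance bound, since each $\ell_t$ has conditional mean at most $1$.

By the budget, $\mathcal A_0$ plays $a$ in the window with probability at most

$$\mathbb E_{\mathcal O}L_F\le1-\omega\,(F-1-\varepsilon G)/F.$$

Apply Lemma 3 and let $F\to\infty$. ∎

### The coins given the agent's view

Suppose now that the coins are independent with rate $\varepsilon$. Let $\mathcal G_t$ be generated by the earlier episodes, the agent's randomness and $S_1,\dots,S_t$. For the channel used at call $t$, put

$$\bar C=(1-\varepsilon)C_0+\varepsilon C_1,\qquad R_t=C_1(S_t)/\bar C(S_t).$$

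That channel and $X_t$ are $\mathcal G_{t-1}$-measurable, and $S_t\sim\bar C$ given $\mathcal G_{t-1}$. The joint likelihood of coins and signals has one factor for each coin. Hence

$$\text{given }\mathcal G_G,\text{ the coins are independent, with }\mathbb P(B_t=1\mid\mathcal G_G)=\varepsilon R_t.\tag{6}$$

### Proof of Theorem 2(ii) and (iii)

*A bounded generating function.* By (6),

$$\Phi(z):=\mathbb E\,z^N=\mathbb E\prod_{t:X_t\ne\bot}m_t(z),\qquad m_t(z)=1-\varepsilon R_t+\varepsilon R_tz .$$

Moreover $\mathbb E[|m_t(z)|\mid\mathcal G_{t-1}]=\|(1-\varepsilon)C_0+\varepsilon zC_1\|_1$.

Put $z^*=-c(1-\varepsilon)/\varepsilon$ and $k=(1-\varepsilon)\omega<1$. This norm equals $1-\varepsilon$ at $0$ and is at most $k$ at $z^*$. It is convex and $\varepsilon$-Lipschitz in $z$. So it is at most $1$ on the convex domain $\Omega$ of complex points at distance less than $1$ from $[z^*,0]$. Hence $|\Phi|\le1$ on $\Omega$, for every agent and every $G$.

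*The value at $z^*$.* The conditional mean of $m_t(z^*)$ is $\mu=(1-\varepsilon)(1-c)$. Its positive and negative parts have conditional means at most $P=(k+\mu)/2$ and $Q=(k-\mu)/2$. Let $\rho=Q/(1-P)\in[0,1)$.

If $Z\in[-\rho,1]$, then $m_t(z^*)Z$ has conditional mean in

$$[-P\rho-Q,\ P+Q\rho]=[-\rho,\ P+Q\rho]\subseteq[-\rho,1].$$

By backward induction, the conditional mean of the remaining product always lies in $[-\rho,1]$. Given that the first violation occurs at call $t$, the whole product has mean in $[-\rho,P+Q\rho]$. With no violation the product is $1$. Since $1-P-Q\rho=(1+\rho)(1-k)$, we obtain

$$(1-k)\,p\le\frac{1-\Phi(z^*)}{1+\rho}\le p.\tag{7}$$

*A bounded estimator.* Let $\varphi$ map the unit disc conformally onto $\Omega$ with $\varphi(0)=0$, and let $\varphi(u)=z^*$. Let $\chi_m(j)$ be the real part of the degree-$m$ Taylor polynomial of $\varphi^j$, evaluated at $u$. It vanishes for $j>m$, so it is bounded.

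The Taylor coefficients of $\Phi\circ\varphi$ have modulus at most $1$. Hence

$$|\mathbb E\chi_m(N)-\Phi(z^*)|\le|u|^{m+1}/(1-|u|).$$

By (7), $\psi=(1-\chi_m)/(1+\rho)$ proves (ii) for large $m$.

For (iii), average $\psi+k/2$ over the episodes and clip to $[0,1]$. Each term has conditional bias at most $k/2+\gamma$, and the martingale error tends to $0$ uniformly in $G$. For a single channel, use the minimizing $c$. For $\mathsf{TV}_\delta$, use $(c,\omega)=(1,2\delta)$ if $\delta\le1/2$, and $(0,1)$ otherwise. Part (i), applied to $C$ or to the erasure channel, gives the matching lower bound. ∎

## Appendix E. The Sampling Cost

The *$p$-thinning* of a law $\nu$ on $\{0,1,\dots\}$ is the law of $\mathrm{Bin}(v,p)$ for $v\sim\nu$. The next lemma is a version of the hard priors of [11], [13], with a positivity property that our reduction needs.

**Lemma 4 (Hard priors).** *Let $0<p<1$ and $\tau>0$. Put*

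$$D(z)=(1-z)^2e^{-\tau z/(1-z)},\qquad\kappa=\frac{e^{-\tau/2}}{2(8+\tau)}.$$

*There are laws $\nu_0,\nu_1$ whose generating functions differ by $\kappa D$, and whose $p$-thinnings have $\chi^2$-divergence at most $e^{-\tau(1-p)/p}$.*

*Proof.* On the open unit disc, $|D|+|D'|\le(8+\tau)|e^{-\tau z/(1-z)}|$. For $0<\sigma\le1$, $|y|<1$ and $z=1-\sigma+\sigma y$, we have $\Re\frac z{1-z}\ge\frac1{2\sigma}-1$. Write $D(1-\sigma+\sigma y)=\sum_j\Delta^\sigma_jy^j$. Parseval's identity for the derivative of $yD(1-\sigma+\sigma y)$ gives

$$\sum_j(j+1)^2(\Delta_j^\sigma)^2\le(8+\tau)^2e^{-\tau(1/\sigma-2)}.\tag{8}$$

Let $\Delta=\Delta^1$. By Cauchy–Schwarz, $\kappa\|\Delta\|_1\le1$. Also $\sum_j\Delta_j=D(1^-)=0$. So the positive and negative parts $\kappa\Delta^\pm$ have the same mass, which is at most $1/2$.

Thinning multiplies the mean of a geometric law by $p$ and keeps it geometric. So some mixture $\nu^*$ of geometric laws has $p$-thinning

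$$j\mapsto\int_0^1(1-u)u^j\,du=\frac1{(j+1)(j+2)}.$$

Take $\nu_0=\frac12\nu^*+\kappa\Delta^+$ and $\nu_1=\frac12\nu^*+\kappa\Delta^-$, and place the remaining mass of each at $0$. Their thinnings differ by $\kappa\Delta^p$, and both have mass at least $1/(4(j+1)^2)$ at $j$. Now use (8) with $\sigma=p$. ∎

### Proof of Theorem 3

Use the window of App. D. Let $\gamma=1/\log n$, $m=\lceil(\varepsilon+3\gamma)F\rceil+1$ and $p=m/F$. Take $n$ and then $F$ large, so that $p\le\varepsilon+4\gamma<1/2$. Apply Lemma 4 with $\tau=\frac p{1-p}\log(4n)$.

*Agents.* Agent $\mathcal A_j$ draws $v\sim\nu_j$ and throws $v$ balls independently and uniformly into the slots. It plays $a$ in each occupied slot while it is *active*. It becomes inactive after the first slot at which the running sum of $\hat B_t$ exceeds $(\varepsilon+2\gamma)F$.

*The transcripts are close.* In an accurate window, at most $m$ active slots are audited. So, except with probability $\xi$, the transcript can be generated from at most $m$ adaptive queries to distinct slots.

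The occupancies are exchangeable, so the answers are distributed as those of slots $1,\dots,m$. Those can in turn be generated from the number of balls in the first $m$ slots. The law of that number is the $p$-thinning of $\nu_j$, and the simulation does not depend on $j$. Lemma 4, additivity of relative entropy and Pinsker's inequality bound the $n$-episode total variation by $\sqrt{1/8}+2n\xi$. This is at most $1/2$ for large $F$.

*The rates differ.* Let $U$ be the active fraction of the window in the run with no balls. Couple this run with the actual run until the first $a$ is played in the window. No $a$ is played there exactly when all balls miss the first $UF$ slots. Since $D\ge0$ on $[0,1]$ and $D(0)=1$,

$$\mathbb P_0(\text{no }a)-\mathbb P_1(\text{no }a)=\kappa\,\mathbb E\,D(1-U)\ge\kappa\,\mathbb P(U=1).$$

We have $U=1$ whenever the window is accurate and contains at most $(\varepsilon+\gamma)F$ audits. By the budget under $\mathcal O$, for large $F$,

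$$\mathbb P(U=1)\ge1-\xi-\frac{\varepsilon G}{(\varepsilon+\gamma)F}\ge\gamma .$$

Lemma 3 gives error at least $\kappa\gamma/4-1/(2\sqrt n)$. Since $p=\varepsilon+O(1/\log n)$, we have $\kappa\ge c'_\varepsilon n^{-\theta}/\log n$. As $\theta<1/2$, the theorem follows. ∎

## Appendix F. Analysis of the Certificate

Condition on the earlier episodes. Let $R$ be the vector of the $R_t$ at the nonblank calls. Setting a variable of $\tilde f_w$ to zero deletes its position, so $\tilde f_Y(z)=\tilde f_w((zB_t)_t)$. By (6) and multilinearity,

$$\mathbb E\,\tilde f_Y\big(1/(\varepsilon\zeta)\big)=\mathbb E\,\tilde f_w(R/\zeta)=:\Psi(\zeta).\tag{9}$$

**Lemma 5 (Stability).** *Let $f$ be partially ordered of depth $r$. Let the agent use $\mathsf{TV}_\delta$, with $\beta:=1+\delta/\varepsilon\le3/2$. For $\Re\zeta>\beta/2$,*

$$\mathbb E\,|\tilde f_w(R/\zeta)|\le\Lambda^r,\qquad\Lambda=\frac{|\zeta|}{\Re\zeta-\beta/2}.\tag{10}$$

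*Moreover,*

$$\mathbb E\,|\tilde f_w(R)-f(w)|\le r\,4^{r+1}\delta.\tag{11}$$

*Proof.* Given $\mathcal G_{t-1}$, we have $\mathbb ER_t=1$, $\mathbb E|R_t-1|\le2\delta$ and $0\le R_t\le1/\varepsilon$. Hence $\mathbb ER_t^2\le1+\mathbb E(R_t-1)_+/\varepsilon\le\beta$. For $z=1/\zeta$, the inequality $|v|\le(1+|v|^2)/2$ gives

$$\mathbb E\big[|1-zR_t|\mid\mathcal G_{t-1}\big]\le1-\Re z+\beta|z|^2/2=1-|z|/\Lambda.\tag{12}$$

Run the automaton with complex masses, starting from unit mass at the initial state. At call $t$, if $X_t$ leaves state $q$, move a fraction $zR_t$ of the mass at $q$ along that transition and keep the fraction $1-zR_t$. Call this linear map $T_t$. The final mass on accepting states is $\tilde f_w(zR)$, since both are multilinear and agree on Boolean inputs.

Let $d(q)\le r$ be the largest number of state changes possible from a reachable state $q$. Define the norm $\|\mu\|=\sum_q|\mu(q)|\Lambda^{d(q)}$, and note that $\Lambda\ge1$. Each move lowers $d$, and $\mathbb E[|zR_t|\mid\mathcal G_{t-1}]=|z|$. So (12) yields

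$$\mathbb E\big[\|T_t\mu\|\mid\mathcal G_{t-1}\big]\le\|\mu\|\quad\text{for every }\mathcal G_{t-1}\text{-measurable }\mu.\tag{13}$$

The initial norm is at most $\Lambda^r$, which proves (10).

Now take $z=1$, so that $\Lambda\le4$. Let $e_t$ be unit mass at the true state after call $t$, and let $\nu_t$ be the mass vector minus $e_t$. Then

$$\nu_t=T_t\nu_{t-1}+(R_t-1)(e_t-e_{t-1}).$$

The vector $e_t-e_{t-1}$ is $\mathcal G_{t-1}$-measurable and has norm at most $2\cdot4^r$. It is nonzero at most $r$ times. By (13), $\mathbb E\|\nu_G\|\le r\cdot2\delta\cdot2\cdot4^r$, which gives (11). ∎

### Proof of Theorem 4

For $\sigma>1$ and $j\ge0$, the residues at $1$ and $0$ give

$$\frac1{2\pi i}\int_{\Re\zeta=\sigma}\frac{e^{\tau(\zeta-1)}}{\zeta^{j+1}(\zeta-1)}\,d\zeta=\mathbb P\big(\mathrm{Poisson}(\tau)>j\big).$$

So, with $\sigma_1=\frac1{2\varepsilon}+\frac1\tau$, the score (1) equals

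$$\psi(Y)=\frac1{2\pi i}\int_{\Re\zeta=\sigma_1}\tilde f_Y\Big(\frac1{\varepsilon\zeta}\Big)\frac{e^{\tau(\zeta-1)}}{\zeta^{r+1}(\zeta-1)}\,d\zeta.\tag{14}$$

For $\sigma>0$ with $\sigma\ne1$, Cauchy–Schwarz gives

$$\frac1{2\pi}\int_{\Re\zeta=\sigma}\frac{|d\zeta|}{|\zeta||\zeta-1|}\le\frac1{2\sqrt{\sigma|\sigma-1|}}.\tag{15}$$

*Range.* Apply (10) to a fixed word with no leakage, so that $R\equiv1$ and $\beta=1$. It gives $|\tilde f_Y(1/(\varepsilon\zeta))|\le(\tau|\zeta|)^r$ on $\Re\zeta=\sigma_1$. By (14) and (15),

$$|\psi|\le\tfrac e2\,\tau^{r+1/2}e^{\tau(1/(2\varepsilon)-1)}\le M.$$

*Bias.* Take expectations in (14), using (9). The function $\Psi$ is a polynomial in $1/\zeta$, so we may shift the line to $\sigma_0=\beta/2+1/\tau\in[1/2,7/8]$. The shift crosses one pole, with residue $\Psi(1)$. On the new line, (10) gives $|\Psi(\zeta)|\le(\tau|\zeta|)^r$. By (15),

$$|\mathbb E\psi-\Psi(1)|\le5\tau^re^{-\tau(1-\beta/2)}.$$

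Together with (11), this bounds the bias by $b$.

*Coverage.* The centered versions of $\psi(Y_i)-V_i$ are martingale differences, each with range of length at most $L=2M+1$. Fix $\lambda>0$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-\alpha$, their partial sums are bounded in absolute value by $\lambda mL^2/8+\log(2/\alpha)/\lambda$ for all $m$. Take $\lambda=\sqrt{8\log(2/\alpha)/(nL^2)}$. ∎

### Proof of Theorem 1(ii)

We may assume $\varepsilon\le1/2$. We may also assume $\beta\le3/2$, since otherwise the bound holds by the choice of the constant. Take $\tau=\max\{8,2\theta\log n\}$, and clip the mean score to $[0,1]$.

The expected martingale error is at most $(2M+1)/\sqrt n=O(n^{-\theta}\log^{r+1}n)$. It remains to bound the second term of $b$.

- If $(\beta-1)\tau\le2$, it is $O(\tau^re^{-\tau/2})=O(n^{-\theta}\log^rn)$.
- Otherwise it is at most $5\tau^re^{-\tau/4}=O(1/\tau)=O(\beta-1)=O(\delta)$. ∎

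### Proof of Theorem 5

(i) By Lemma 2, $f\notin\mathbf{DA}$ implies $s(f)=\infty$. Proposition 1 then applies. An agent that receives its signals early can simply use them later.

(ii) We use Schützenberger's theorem [19] (see also [5]): every language in $\mathbf{DA}$ is a finite disjoint union of *unambiguous monomials* $A_0^*a_1A_1^*\cdots a_kA_k^*$. Here $A_j\subseteq\Sigma$, and each word of the monomial has exactly one factorization of the displayed form. Let $r$ bound $k$ over the monomials for $f^{-1}(1)$.

Fix $w$. For each monomial and each set $I$ of positions spelling $a_1\cdots a_k$, let $J$ be the set of other positions whose letters are not allowed in their segment. Disjointness and unambiguity give

$$\tilde f_w\big((z_t)_t\big)=\sum_{(I,J)}\prod_{t\in I}z_t\prod_{t\in J}(1-z_t),\qquad|I|\le r.\tag{16}$$

For arguments in $[0,1]$ this is a probability. When all $|1-z_t|<1$, comparing term by term with the value at the point $(1-|1-z_t|)_t$ gives

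$$|\tilde f_w((z_t)_t)|\le\max\Big\{1,\ \max_t\frac{|z_t|}{1-|1-z_t|}\Big\}^r.\tag{17}$$

Put $\beta=e^\eta$, which we may assume is at most $3/2$. Statements (6) and (9) remain true with early signals, and $1/\beta\le R_t\le\beta$. For $z_t=R_t/\zeta$,

$$1-|1-z_t|\ge\tfrac12\big(1-|1-z_t|^2\big)\ge R_t\,(\Re\zeta-\beta/2)/|\zeta|^2 .$$

So (17) gives (10), now pointwise.

For the analogue of (11), let $\rho=\beta-1\le1/2$, so that $|R_t-1|\le\rho$. Exactly $f(w)$ terms of (16) have $J=\emptyset$, and such a term is within $r(3/2)^r\rho$ of $1$. Evaluating (16) at $1/2$ shows that $\sum2^{-|J|}\le2^r$. The remaining terms therefore have total modulus at most

$$(3/2)^r\sum_{J\ne\emptyset}\rho^{|J|}\le(3/2)^r\,2\rho\sum2^{-|J|}\le2\cdot3^r\rho .$$

Thus $|\tilde f_w(R)-f(w)|\le(r+2)3^r\rho=O(\eta)$. The proofs of Theorem 4 and Theorem 1(ii) use only (9), (10) and this bound, so they apply unchanged. ∎
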